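# Convergence of Principal Component Algorithms from the Minors of the Weight Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Plumbley (1995) showed that the principal subspace information $I'$ is a Lyapunov function for a class of Hebbian algorithms, and deduced that they find the principal subspace from almost every starting point. We give a shorter proof. In eigenvector coordinates, each maximal minor of the weight matrix obeys a scalar linear differential equation, and the weight decay cancels from the ratio of any two minors. The Cauchy–Binet formula then expresses $e^{-2I'}-1$ as a finite sum of decaying exponentials with nonnegative coefficients. Monotonicity and convergence both follow from this one expression. The same expansion proves Plumbley's conjecture that three smaller domains of attraction are nested.

**Keywords:** Principal component analysis, Hebbian algorithms, Oja rule, Lyapunov functions, Cauchy–Binet formula, Plücker coordinates.

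## 1 Introduction

Principal component analysis compresses data by keeping the directions of greatest variance. Consider a linear network $\mathbf y=\mathbf W\mathbf x$ with $N$ inputs, $M<N$ outputs and input covariance matrix $\boldsymbol\Sigma$. It achieves this compression when the rows of $\mathbf W$ span the *principal subspace*, which belongs to the $M$ largest eigenvalues of $\boldsymbol\Sigma$.

Many learning rules for this task descend from the neuron of Oja (1982) and have the averaged form

$$\frac{d\mathbf W}{dt}=\mathbf W\boldsymbol\Sigma-\mathbf K\mathbf W. \tag{1}$$

Different $M\times M$ decay matrices $\mathbf K$ give the rules of Williams (1985), Oja and Karhunen (1985) and Sanger (1989).

The main theorem of Plumbley (1995, Theorem 5.2) makes two assertions about this class. A function $I'$ increases strictly, away from the principal subspace, on a domain containing almost every subspace. The principal subspace is also stable and attracts that whole domain. His proof differentiates two log-determinants, substitutes a nonlinear equation for the subspace, and reduces the resulting traces to a difference of projection errors. It then uses the uniqueness of the minimizer of that error, a separate lower bound on $\mathbf W\mathbf W^T$, and Lyapunov's theorem.

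The convergence assertion has other proofs. For Oja's subspace rule, Yan, Helmke and Moore (1994) obtained exponential convergence and the exact condition on the initial weights; see also Chen, Hua and Yan (1998). The shortest such argument we know appears in Tsuzuki and Ohki (2025, Theorem 12), where nonsymmetric matrices are also allowed. It solves a matrix Riccati equation through an auxiliary linear system, normalizes the solution by the inverse of its leading block, and estimates the remaining block. It does not address the monotonicity of $I'$.

Here we obtain both assertions together from two facts:

- a) each ratio of maximal minors of $\mathbf W$ is a pure exponential in time (section 3);
- b) $e^{-2I'}$ is a sum of squares of such ratios, and $I'$ controls the distance to the principal subspace (section 4).

The tools are not new. The minors are the Plücker coordinates of the subspace, and a) is a form of Liouville's formula. Closest in method are Pham, Rinaldo and Sarkar (2026), who use the Plücker embedding to reduce the stochastic Oja iteration to the one-output case and so derive finite-sample bounds. Expanding a determinant into exponentials is standard for the Toda lattice (Kodama & McLaughlin, 1996; Kodama & Shipman, 2008). The quantity $e^{2I'}$ is the determinant similarity of Zhang and Balzano (2016). Our contribution is to apply this expansion to $I'$, where monotonicity holds term by term and the whole theorem follows.

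Sections 5 and 6 give an example and an application. Proofs are collected in the Appendix, where A.2–A.4 contain the proof of the main theorem.

## 2 The Differential Equation

Let $\boldsymbol\Sigma$ be real symmetric with eigenvalues $\lambda_1\ge\dots\ge\lambda_N$, and let $1\le M<N$. Plumbley takes the eigenvalues to be positive and distinct. We need only

$$\gamma=\lambda_M-\lambda_{M+1}>0.$$

We consider any solution $\mathbf W(t)$, $t\ge0$, of (1) with $\mathbf W(0)$ of rank $M$. The matrix $\mathbf K$ may depend on $\mathbf W$ and $t$ in any way, provided that it is continuous along the solution. Lemma 3.1 will show that the rank remains $M$. The row space of $\mathbf W$ is therefore represented by the orthogonal projection

$$\mathbf P=\mathbf W^T(\mathbf W\mathbf W^T)^{-1}\mathbf W. \tag{2}$$

Write $\mathbf P^*$ for the orthogonal projection onto the principal subspace. Plumbley's *principal subspace information* and its domain are

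$$I'=\frac12\log\frac{\det(\mathbf W\mathbf P^*\mathbf W^T)}{\det(\mathbf W\mathbf W^T)},\qquad D_{I'}=\{\mathbf P\mid \mathbf W\mathbf P^*\mathbf W^T\text{ is nonsingular}\}. \tag{3}$$

An orthogonal change of input coordinates preserves (1)–(3) and the Frobenius distance $\|\mathbf P-\mathbf P^*\|_F$. We may thus take

$$\boldsymbol\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_N),\qquad \mathbf P^*=\operatorname{diag}(\mathbf I_M,\mathbf 0).$$

The dynamics can also be stated as an equation for $\mathbf P$ (Oja, 1992):

$$\frac{d\mathbf P}{dt}=(\mathbf I_N-\mathbf P)\boldsymbol\Sigma\mathbf P+\mathbf P\boldsymbol\Sigma(\mathbf I_N-\mathbf P). \tag{4}$$

Our proof does not use (4). Appendix A.5 checks that the two formulations give the same trajectories $\mathbf P(t)$, so the result holds for either.

## 3 Minors of the Weight Matrix

Let $J$ range over the $M$-element subsets of $\{1,\dots,N\}$. Let $\mathbf W_J$ be the square matrix formed by the columns of $\mathbf W$ indexed by $J$, and put

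$$m_J=\det\mathbf W_J,\qquad \mu_J=\sum_{j\in J}\lambda_j.$$

The subscript $*$ stands for the set $\{1,\dots,M\}$, and we write $\gamma_J=\mu_*-\mu_J$. Any other set arises from this one by exchanging one or more indices at most $M$ for indices greater than $M$. Hence

$$\gamma_J\ge\gamma>0\qquad(J\ne *). \tag{5}$$

**Lemma 3.1** *Along any solution of (1), each minor satisfies*

$$\frac{dm_J}{dt}=(\mu_J-\operatorname{Tr}\mathbf K)\,m_J. \tag{6}$$

*Consequently each minor is either always zero or never zero, and $\mathbf W$ keeps rank $M$. If $m_*(0)\neq0$, then*

$$\frac{m_J(t)}{m_*(t)}=\frac{m_J(0)}{m_*(0)}\,e^{-\gamma_Jt}. \tag{7}$$

**Proof** Appendix A.2.

The decay matrix carries all the nonlinearity of the algorithm, but it rescales every minor by the same factor. This is why it is absent from (7).

## 4 The Principal Subspace Information

We next express $I'$ through these ratios. When $m_*\ne0$, set

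$$R=\sum_{J\ne *}\left(\frac{m_J}{m_*}\right)^2.$$

**Lemma 4.1** *Let $\mathbf W$ have rank $M$, and let $\mathbf Z$ be the upper left $M\times M$ block of $\mathbf P$. The conditions $\mathbf P\in D_{I'}$, $m_*\ne0$ and $\det\mathbf Z\ne0$ are equivalent. When they hold,*

$$I'=\tfrac12\log\det\mathbf Z=-\tfrac12\log(1+R) \tag{8}$$

*and*

$$\|\mathbf P-\mathbf P^*\|_F^2\le-4I'. \tag{9}$$

**Proof** Appendix A.3.

In particular, $D_{I'}$ is an open neighbourhood of $\mathbf P^*$ on which $I'$ is a continuous function of $\mathbf P$ alone. Since $\mathbf Z=\mathbf I_M$ at $\mathbf P^*$, (8) and (9) also show that $R=0$ if and only if $\mathbf P=\mathbf P^*$.

Substituting (7) into (8) now gives the main theorem.

**Theorem 4.2** *The function $I'$ is an increasing Lyapunov function on $D_{I'}$, and $\mathbf P^*$ is asymptotically stable with domain of attraction exactly $D_{I'}$. More precisely:*

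*(i) If $\mathbf P(0)\in D_{I'}$, then $\mathbf P(t)\in D_{I'}$ for all $t\ge0$, and*

$$I'(t)=-\frac12\log\Big(1+\sum_{J\ne *}c_J\,e^{-2\gamma_Jt}\Big),\qquad c_J=\frac{m_J(0)^2}{m_*(0)^2}. \tag{10}$$

*We have $dI'/dt\ge0$, with equality if and only if $\mathbf P=\mathbf P^*$.*

*(ii) The point $\mathbf P^*$ is stable in the sense of Lyapunov, and for $\mathbf P(0)\in D_{I'}$,*

$$\|\mathbf P(t)-\mathbf P^*\|_F^2\le2R(0)\,e^{-2\gamma t}. \tag{11}$$

*(iii) If $\mathbf P(0)\notin D_{I'}$, then $\mathbf P(t)$ does not converge to $\mathbf P^*$. These initial conditions have measure zero, both in $\mathbf W$-space and in $\mathbf P$-space.*

**Proof** Appendix A.4.

Parts (i) and (ii) contain Plumbley's Theorem 5.2. Part (iii) includes the maximality of $D_{I'}$, which he conjectured and which also follows from the work of Yan et al. (1994).

The only differential equation solved is the scalar equation (6). There is no need to classify the equilibria, minimize the projection error, bound $\mathbf W\mathbf W^T$, or appeal to a general stability theorem.

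## 5 An Example

Take Plumbley's example $N=3$, $M=2$, $\boldsymbol\Sigma=\operatorname{diag}(3,2,1)$. The cross product of the rows of $\mathbf W$ is $(m_{23},-m_{13},m_{12})$, so up to sign the minors are the components of a normal to the row space. Here $\gamma_{13}=1$ and $\gamma_{23}=2$. If the initial normal is $(u_1,u_2,u_3)$ with $u_3\ne0$, then (10) reads

$$I'(t)=-\frac12\log\left(1+\frac{u_2^2}{u_3^2}\,e^{-2t}+\frac{u_1^2}{u_3^2}\,e^{-4t}\right).$$

This increases to zero, and the normal lines up with the third axis. A normal that starts on the equator $u_3=0$ stays there.

## 6 The Smaller Domains of Attraction

This section is not needed for Theorem 4.2. Suppose now that $\lambda_N>0$. Plumbley's other Lyapunov functions include the projection error, the least reconstruction error and the mutual information:

$$S_{\mathbf P}=\operatorname{Tr}((\mathbf I_N-\mathbf P)\boldsymbol\Sigma),\qquad S_{\mathbf Q}=\operatorname{Tr}((\mathbf I_N-\mathbf Q)\boldsymbol\Sigma),\qquad I=\frac12\log\frac{\det(\mathbf W\boldsymbol\Sigma\mathbf W^T)}{\det(\mathbf W\mathbf W^T)}.$$

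Here $\mathbf Q=\boldsymbol\Sigma\mathbf W^T(\mathbf W\boldsymbol\Sigma\mathbf W^T)^{-1}\mathbf W$, and we have dropped an additive constant from $I$. With $S_{\mathbf P^*}$ and $I_{\mathbf P^*}$ denoting the values at $\mathbf P^*$, the associated domains are

$$D_{\mathbf P}=\{S_{\mathbf P}-S_{\mathbf P^*}<\gamma\},\qquad D_{\mathbf Q}=\{S_{\mathbf Q}-S_{\mathbf P^*}<\gamma\},\qquad D_I=\{e^{2(I-I_{\mathbf P^*})}>\lambda_{M+1}/\lambda_M\}.$$

Plumbley (1995, eq. (33)) conjectured the following, having proved it for $M=1$ and $M=N-1$.

**Theorem 6.1** *For every $1\le M<N$, we have $D_{\mathbf P}\subseteq D_I\subseteq D_{\mathbf Q}$.*

**Proof** Appendix A.6.

All three functions can be written in terms of averages weighted by the squared minors, so it suffices to compare them one set $J$ at a time.

## 7 Conclusions

Under any algorithm of the form (1), a nonzero leading minor of the weight matrix outgrows every other minor at an exact exponential rate. The principal subspace information is a decreasing function of the sum of the squared ratios. It therefore rises to zero, and this forces the subspace to converge. Only the gap $\lambda_M>\lambda_{M+1}$ is needed, and preservation of rank is a consequence of the argument. Like the original theorem, these statements concern the averaged equation rather than the stochastic iteration.

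## A Appendix: Proofs

### A.1 Preliminaries

Besides multiplicativity, we use two textbook properties of determinants (see e.g. Horn & Johnson, 2013). For a square matrix $\mathbf A$,

$$\det(\mathbf I+h\mathbf A)=1+h\operatorname{Tr}\mathbf A+O(h^2). \tag{12}$$

For $M\times N$ matrices $\mathbf A$ and $\mathbf B$, the Cauchy–Binet formula states that

$$\det(\mathbf A\mathbf B^T)=\sum_J\det\mathbf A_J\,\det\mathbf B_J. \tag{13}$$

### A.2 Proof of Lemma 3.1

Let $\boldsymbol\Sigma_J=\operatorname{diag}(\lambda_j:j\in J)$. Since $\boldsymbol\Sigma$ is diagonal, the columns of (1) indexed by $J$ give $d\mathbf W_J/dt=\mathbf W_J\boldsymbol\Sigma_J-\mathbf K\mathbf W_J$. Equivalently,

$$\mathbf W_J(t+h)=(\mathbf I_M-h\mathbf K)\,\mathbf W_J(t)\,(\mathbf I_M+h\boldsymbol\Sigma_J)+o(h).$$

Taking determinants and using (12) gives (6), whose solution is

$$m_J(t)=m_J(0)\exp\Big(\mu_Jt-\int_0^t\operatorname{Tr}\mathbf K\,ds\Big).$$

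Thus zero minors stay zero and nonzero minors stay nonzero, which preserves rank $M$. Dividing by the same formula for $m_*$ gives (7). **QED.**

### A.3 Proof of Lemma 4.1

We have $\mathbf W\mathbf P^*\mathbf W^T=\mathbf W_*\mathbf W_*^T$ and, by (2), $\mathbf Z=\mathbf W_*^T(\mathbf W\mathbf W^T)^{-1}\mathbf W_*$. Together with (13), these give

$$\det\mathbf Z=\frac{\det(\mathbf W\mathbf P^*\mathbf W^T)}{\det(\mathbf W\mathbf W^T)}=\frac{m_*^2}{\sum_Jm_J^2}.$$

This proves the equivalence and (8).

When $m_*\ne0$, the matrix $\mathbf Z$ is positive definite, with eigenvalues $z_1,\dots,z_M>0$. Both $\mathbf P$ and $\mathbf P^*$ are orthogonal projections of trace $M$, and $\operatorname{Tr}(\mathbf P\mathbf P^*)=\operatorname{Tr}\mathbf Z$. Since $1-z\le-\log z$,

$$\|\mathbf P-\mathbf P^*\|_F^2=2M-2\operatorname{Tr}\mathbf Z=2\sum_i(1-z_i)\le-2\log\det\mathbf Z=-4I'.$$

**QED.**

### A.4 Proof of Theorem 4.2

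(i) By Lemma 3.1, $m_*$ stays nonzero, so $\mathbf P(t)$ stays in $D_{I'}$. By (7),

$$R(t)=\sum_{J\ne *}c_Je^{-2\gamma_Jt},$$

and (8) becomes (10). Every $c_J\ge0$ and every $\gamma_J$ in the sum is positive, so $dR/dt\le0$, with equality exactly when $R=0$. Hence $dI'/dt\ge0$, with equality exactly when $\mathbf P=\mathbf P^*$.

(ii) By (9), (8) and (5),

$$\|\mathbf P(t)-\mathbf P^*\|_F^2\le2\log(1+R(t))\le2R(t)\le2R(0)e^{-2\gamma t}.$$

This also proves stability, because $R(0)=1/\det\mathbf Z(0)-1$ tends to zero as $\mathbf P(0)\to\mathbf P^*$.

(iii) If $m_*(0)=0$, then $m_*(t)=0$ for all $t$, so $\mathbf P(t)$ never enters the neighbourhood $D_{I'}$ of $\mathbf P^*$. Since $m_*$ is a nonzero polynomial in $\mathbf W$, its zero set has Lebesgue measure zero. The uniform measure on $\mathbf P$-space is the law of $\mathbf P$ when $\mathbf W$ has independent standard Gaussian entries, so the exceptional set is null there too. **QED.**

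### A.5 Equivalence of (1) and (4)

Let $\mathbf W$ be a full-rank solution of (1). Differentiating $\mathbf W\mathbf P=\mathbf W$ and using $\mathbf W(\mathbf I_N-\mathbf P)=\mathbf 0$ gives

$$\mathbf W\frac{d\mathbf P}{dt}=\mathbf W\boldsymbol\Sigma(\mathbf I_N-\mathbf P),\qquad\text{and so}\qquad \mathbf P\frac{d\mathbf P}{dt}=\mathbf P\boldsymbol\Sigma(\mathbf I_N-\mathbf P).$$

Adding the transpose and using $\mathbf P^2=\mathbf P$ gives (4).

Conversely, given an orthogonal projection $\mathbf P_0$ of rank $M$, let the rows of $\mathbf W_0$ be a basis of its range. Then $\mathbf W_0e^{t\boldsymbol\Sigma}$ solves (1) with $\mathbf K=\mathbf 0$, so its projection solves (4) with initial value $\mathbf P_0$. This is the only such solution, because the right side of (4) is polynomial in $\mathbf P$. **QED.**

### A.6 Proof of Theorem 6.1

Write $\langle f\rangle=\sum_Jf_Jm_J^2/\sum_Jm_J^2$ and $\rho_J=\prod_{j\in J}\lambda_j/\prod_{j\le M}\lambda_j$. For $\mathbf D=\operatorname{diag}(d_1,\dots,d_N)$, (13) gives

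$$\det(\mathbf W\mathbf D\mathbf W^T)=\sum_Jm_J^2\prod_{j\in J}d_j.$$

Take in turn $\mathbf D=\boldsymbol\Sigma$, $\mathbf D=\mathbf I_N+h\boldsymbol\Sigma$ and $\mathbf D=\boldsymbol\Sigma+h\boldsymbol\Sigma^2$. In the last two cases, compare coefficients of $h$ using (12). We obtain

$$e^{2(I-I_{\mathbf P^*})}=\langle\rho_J\rangle,\qquad \operatorname{Tr}(\mathbf P\boldsymbol\Sigma)=\langle\mu_J\rangle,\qquad \operatorname{Tr}(\mathbf Q\boldsymbol\Sigma)=\frac{\langle\rho_J\mu_J\rangle}{\langle\rho_J\rangle}.$$

Thus $S_{\mathbf P}-S_{\mathbf P^*}=\langle\gamma_J\rangle$ and $S_{\mathbf Q}-S_{\mathbf P^*}=\langle\rho_J\gamma_J\rangle/\langle\rho_J\rangle$.

Fix $J$, and pair the indices $a_k\le M$ missing from $J$ with the indices $b_k>M$ in $J$. The differences $\delta_k=\lambda_{a_k}-\lambda_{b_k}$ satisfy $0<\delta_k<\lambda_{a_k}$ and sum to $\gamma_J$. Since $\lambda_{a_k}\ge\lambda_M$ and $\lambda_{b_k}\le\lambda_{M+1}$,

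$$\rho_J=\prod_k\Big(1-\frac{\delta_k}{\lambda_{a_k}}\Big)\ge1-\frac{\gamma_J}{\lambda_M},\qquad \frac1{\rho_J}=\prod_k\Big(1+\frac{\delta_k}{\lambda_{b_k}}\Big)\ge1+\frac{\gamma_J}{\lambda_{M+1}}.$$

Multiply the second inequality by $\rho_J$, average both, and rearrange:

$$\langle\rho_J\rangle\ge1-\frac{S_{\mathbf P}-S_{\mathbf P^*}}{\lambda_M},\qquad S_{\mathbf Q}-S_{\mathbf P^*}\le\lambda_{M+1}\Big(\frac1{\langle\rho_J\rangle}-1\Big).$$

On $D_{\mathbf P}$, the first bound gives $\langle\rho_J\rangle>\lambda_{M+1}/\lambda_M$, which is the condition defining $D_I$. On $D_I$, the second gives $S_{\mathbf Q}-S_{\mathbf P^*}<\gamma$, which is the condition defining $D_{\mathbf Q}$. **QED.**
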